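# Almost sure efficiency bounds and weight trimming in survey sampling

Claude

*Autonomous unpublished manuscript*

## *Limiti di efficienza quasi certi e troncamento dei pesi nel campionamento*

**Abstract** Consider non-informative, high entropy designs with a positive sampling fraction, and populations formed by the first $N$ terms of an *i.i.d.* sequence. Conti's limit for the Hájek empirical process is a Brownian bridge whose scale depends on the average weight. We prove that, for almost every population, any root-$n$ limit of any estimator contains a Brownian bridge whose scale depends on the weights trimmed at the order $\log\log N$. A trimmed Hájek estimator attains this bound when the inclusion probabilities are ordered by a fixed size variable and the trimmed averages have a finite limit. Under the same ordering, and when few inclusion probabilities are very small, we also find the exact asymptotic length of the shortest equal-tailed, fixed-length confidence intervals for strictly differentiable functionals, even where no root-$n$ limit exists.

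**Abstract** *Per disegni non informativi ad alta entropia, con frazione di campionamento positiva e superpopolazione i.i.d., si dimostra un limite di efficienza valido per ogni stimatore e per quasi ogni popolazione. Esso dipende dai pesi troncati all'ordine $\log\log N$. Uno stimatore di Hájek troncato lo raggiunge se le probabilità di inclusione sono ordinate secondo una misura di ampiezza fissata e le medie troncate hanno limite finito.*

**Key words:** Sampling design, empirical processes, convolution theorem, weight trimming, law of the iterated logarithm

## 1 Introductory remarks

Functional limit theorems are now available for many sampling designs; see [5], [6], [19]. The version given by Conti [9] is conditional on the population. It states that, for almost every realization of an *i.i.d.* superpopulation with distribution function (d.f.) $F$, the Hájek process converges in design law to $\sqrt{f(A-1)}\,B(F(\cdot))$. Here $B$ is a Brownian bridge, $f$ is the limiting sampling fraction, and $A$ is the limiting average of the weights $1/\pi_i$. We ask whether a statement of this form can hold with a smaller limit, or when $A=\infty$, if the estimator may be chosen freely.

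Known lower bounds do not answer this question. The Godambe–Joshi bound [12] and the minimax bound of [2] concern design-unbiased estimators. The closest result is the convolution theorem of Chiba and Morikawa [8] for finite population parameters. It allows covariates and general semiparametric models, but requires locally regular estimators and inclusion probabilities bounded away from zero. For small probabilities and independent observations, trimming is studied in [17], and local minimax bounds over classes of regression functions, sharp up to constant factors for kernel classes, are given in [18].

Our bounds require neither unbiasedness nor regularity, take no supremum over models, and hold even if $F$ is known. They show that weights of order at most $\log\log N$ must be paid for in full, whereas weights of larger order can be trimmed. Under the assumptions of [9], the constant $f(A-1)$ is therefore optimal for some designs and too large by an arbitrary factor for others. The scale $\log\log N$ comes from requiring almost sure convergence along one growing population.

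Several classical ideas enter the proofs. The last step of the convolution argument is Bickel's characteristic function proof of Hájek's theorem [14]. That convergence of conditional laws can force regularity has an analogue for the bootstrap in [3]. Lower bounds at the iterated logarithm scale go back to sequential testing [11]. For confidence intervals we use the criterion of [15] and the bias–variance duality of [10], [1].

## 2 Notation and assumptions

The population $\mathcal U_N=\{1,\dots,N\}$ has values $\mathbf y_N=(y_1,\dots,y_N)$ and d.f. $F_N(t)=N^{-1}\sum_i I(y_i\le t)$. A design $P$ is the law of the sample membership indicators $D_1,\dots,D_N$. The inclusion probabilities $\pi_i=E_P[D_i]>0$ may depend on $N$. We write
$$L_N=\log\log N,\qquad \langle c\rangle=\frac1N\sum_{i=1}^N c_i ,$$
so that, for instance, $\langle\pi h^2\rangle=N^{-1}\sum_i\pi_ih_i^2$. The sup-norm is $\|\cdot\|$.

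Assumptions A1–A5 are those of [9], with the nesting of the populations made explicit.

- **A1.** The vectors $\mathbf y_N$ are the initial segments of one sequence $\mathbf y$.
- **A2.** $\mathbf y$ is a realization of *i.i.d.* variables $Y_i$ with non-degenerate d.f. $F$. Their law, mean and variance are denoted by $\mathbb P,\mathbb E,\mathbb V$.
- **A3.** The design does not depend on $\mathbf y$ and has fixed size $n$. Moreover $n/N\to f$ and $d_N/N\to d>0$, where $d_N=\sum_i\pi_i(1-\pi_i)$. In particular $0<f<1$.
- **A4.** The Hellinger distance between $P$ and the rejective design $P_R$ with the same $\pi_i$s tends to $0$.
- **A5.** $\langle1/\pi\rangle\to A<\infty$, and $\sum_{i\le N}(i\pi_i)^{-2}$ has a finite limit.

None of our propositions assumes A5. Two further conditions are used where indicated.

- **A6.** There is a fixed sequence $x_1,x_2,\dots$ such that, for each $N$, $\pi_i$ is a non-decreasing function of $x_i$.
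- **A7.** For every $K>0$, the number of units with $\pi_i\le K/L_N$ is $o(N)$.

Condition A6 covers sampling proportional to size. Condition A7 is much weaker than A5.

The *data* are the $D_i$s and the sampled values. An *estimator* is any measurable function of the data; it may depend on the design and on $F$. For non-random weights $w_i>0$, put
$$\hat F_w(t)=\frac{\sum_i D_iw_iI(y_i\le t)}{\sum_iD_iw_i}.\tag{1}$$
The choice $w_i=1/\pi_i$ gives the Hájek estimator.

## 3 Main results

The role of $A$ is taken by the trimmed averages
$$A_N(K)=\frac1N\sum_{i=1}^N\min\Big(\frac1{\pi_i},\,K\log\log N\Big)\tag{2}$$
and by their limits
$$A_*=\lim_{K\to\infty}\liminf_{N\to\infty}A_N(K),\qquad A^*=\lim_{K\to\infty}\limsup_{N\to\infty}A_N(K).\tag{3}$$
Jensen's inequality gives $A_N(K)\ge\{n/N+1/(KL_N)\}^{-1}$, so $A_*\ge1/f$. Under A5, $A^*\le A$. When $A_*<\infty$, let
$$W_*(t)=\sqrt{f(A_*-1)}\,B(F(t)).$$

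**Proposition 1.** *Assume A1–A4, and let $(\hat F_N)$ be any sequence of estimators of $F_N$. For $\mathbb P$-almost every $\mathbf y$ the following holds. If the finite-dimensional design laws of $\sqrt n(\hat F_N-F_N)$ converge to those of a process $Z$, whose law may depend on $\mathbf y$, then $A_*<\infty$ and, as processes indexed by the rationals,*
$$Z\overset d=W_*+Z',\qquad Z'\text{ independent of }W_*.\tag{4}$$

By Anderson's lemma, $Z$ is no more likely than $W_*$ to stay in a given symmetric band. The next result shows that the bound is attained.

**Proposition 2.** *Assume A1–A4, A6 and $A_*=A^*<\infty$. There is a sequence $K_N\to\infty$, depending only on the inclusion probabilities, such that the weights $w_i=\min(1/\pi_i,K_NL_N)$ have the following property. For $\mathbb P$-almost every $\mathbf y$, the process $\sqrt n(\hat F_w-F_N)$ converges weakly under the design to $W_*$ in $l^\infty[-\infty,+\infty]$.*

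Thus, under A1–A4, A6 and $A_*=A^*$, some estimator has an almost sure root-$n$ limit *if and only if* $A_*<\infty$, and the best constant is $f(A_*-1)$. If A5 holds too, the limit in [9] is optimal exactly when $A_*=A$.

## 4 Bounds for differentiable functionals

Let $\theta_N=\phi(F_N)\in\mathbb R^r$ and $C_F=\{b\circ F:\ b\in C[0,1]\}$. We call $\phi$ *smooth* if it is Hadamard-differentiable at $F$, tangentially to $C_F$, with derivative $\phi'_F(h)=\int h\,d\mu$ for a finite vector measure $\mu$. Its influence function
$$\tau(y)=\int\{I(y\le t)-F(t)\}\,\mu(dt)$$
is bounded and centred. Put $\Sigma=\mathbb E[\tau(Y_1)\tau(Y_1)^T]$. Values of the d.f. are smooth, and so are quantiles at which $F$ has a positive derivative.

**Proposition 3.** *Assume A1–A3, let $\phi$ be smooth with $\Sigma\ne0$, and let $(T_N)$ be any sequence of estimators. For $\mathbb P$-almost every $\mathbf y$, if $\sqrt n(T_N-\theta_N)$ converges in design law to a random vector $Z$, then:*

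*(i) $A_*<\infty$, and for every $v\in\mathbb R^r$ the variance of $v^TZ$, possibly infinite, is at least $f(A_*-1)v^T\Sigma v$;*

*(ii) if A4 also holds, the law of $Z$ is the convolution of $N(0,f(A_*-1)\Sigma)$ with a probability measure.*

Part (i) does not assume high entropy. The variance bound therefore cannot be beaten by another fixed-size, non-informative design with the same $\pi_i$s.

We call $\phi$ *strictly differentiable* if
$$\phi(G_1)-\phi(G_2)=\int(G_1-G_2)\,d\mu+o(\|G_1-G_2\|)\tag{5}$$
as the d.f.s $G_1,G_2$ tend uniformly to $F$. Such a $\phi$ is smooth, and under the conditions of Proposition 2 the estimator $\phi(\hat F_w)$ attains the bound of Proposition 3.

Confidence intervals do not require a limit law, so they can also be studied when $A_*=\infty$. Let $r=1$ and $\sigma^2=\Sigma>0$. Fix $0<\alpha<1/2$, and let $z=\Phi^{-1}(1-\alpha)$, with $\Phi$ the standard normal d.f. For non-random $r_N$, call $T_N\pm r_N$ *valid at* $\mathbf y$ if
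$$\limsup_N P(T_N-\theta_N>r_N)\le\alpha,\qquad \limsup_N P(T_N-\theta_N<-r_N)\le\alpha.\tag{6}$$
Define
$$H_N(\lambda)=\frac1N\sum_{i=1}^N\frac{1-\pi_i}{\pi_i+\lambda(1-\pi_i)},\qquad \omega_N^2=\min_{1/\log N\le\lambda\le1}(z^2+2\lambda L_N)\,H_N(\lambda),\tag{7}$$
and let $\lambda_N$ be a minimizer.

**Proposition 4.** *Assume A1–A4 and A7, and let $\phi$ be real-valued and smooth, with $\sigma>0$.*

*(i) If $\limsup\sqrt N r_N/(\sigma\omega_N)<1$, then for every sequence of estimators the set of $\mathbf y$ at which $T_N\pm r_N$ is valid has $\mathbb P$-probability $0$.*

*(ii) Assume also A6 and (5). Let $T_N=\phi(\hat F_w)$, with $w_i=1/\{\pi_i+\lambda_N(1-\pi_i)\}$. If $\liminf\sqrt Nr_N/(\sigma\omega_N)>1$, then $T_N\pm r_N$ is valid at $\mathbb P$-almost every $\mathbf y$.*

If the weights $1/\pi_i$ are bounded and A5 holds, then $\omega_N\to z\sqrt{A-1}$, which gives the length of the usual normal interval.

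## 5 Two examples

Consider the generalized Lorenz ordinate of [9], $\phi(F)=\int_0^pQ(u)\,du$, where $Q=F^{-1}$ and $0<p<1$. Suppose that $F$ is supported by $[0,M]$ and $Q$ is continuous at $p$. Then
$$\phi(F)=\int_0^M(p-F(t))_+\,dt,$$
and the Lebesgue measure of $\{t\in[0,M]:|F(t)-p|\le\delta\}$ tends to $0$ with $\delta$. Hence (5) holds, with $\phi'_F(h)=-\int_0^{Q(p)}h(t)\,dt$ and $\sigma^2=\mathbb V[\min(Y_1,Q(p))]$, which we suppose positive.

In both examples the design is rejective, with $n=\lfloor fN\rfloor$ and $\pi_i=c_Nx_i$, where $c_N=n/\sum_{i\le N}x_i$.

*Example 1: the threshold.* Fix $a,\gamma>0$. Put $q_j=\lceil(\log\log(j+15))^\gamma\rceil$ and $i_j=q_1+\dots+q_j$. Let $1/x_{i_j}=1/f+aq_j$, and let $x_i=f$ for all other units.

The special units $i_j\le N$ number $(1+o(1))N/L_N^\gamma$, so $c_N\to1$. Since $\sum_{i_j\le N}q_j\sim N$ and $1/x_i=O((\log\log i)^\gamma)$, all of A1–A7 hold, with $A=1/f+a$. The Hájek process has the same limit for every $\gamma$, with constant $1-f+fa$.

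- If $\gamma\le1$, all weights are $O(L_N)$, so $A_*=A^*=A$. No estimator has a smaller almost sure limit.
- If $\gamma>1$, the special units contribute $O(KL_N^{1-\gamma})$ to (2), so $A_*=A^*=1/f$. Trimming lowers the constant to $1-f$, that of simple random sampling, however large $a$ is.

*Example 2: no root-$n$ limit.* Let $x_i=u_i^{1/\gamma}$, with $0<\gamma\le1$, where the empirical d.f. of $u_1,\dots,u_N\in(0,1)$ is within $o(1/\log N)$ of the uniform d.f. Almost every *i.i.d.* uniform sequence qualifies. Suppose that $c=\lim c_N=f(1+\gamma)/\gamma<1$.

Then A6 and A7 hold, but $A_*=\infty$. By Proposition 3, no estimator of the Lorenz ordinate has a root-$n$ design limit on a set of populations of positive probability.

Uniformly over the range in (7),
$$H_N(\lambda)=\frac{\gamma}{c_N^\gamma}\int_0^{c_N}\frac{(1-t)\,t^{\gamma-1}}{t+\lambda(1-t)}\,dt+o(1).$$
As $N\to\infty$ and $\lambda\to0$, this is equivalent to $\gamma c^{-\gamma}\Gamma(\gamma)\Gamma(1-\gamma)\lambda^{\gamma-1}$ if $\gamma<1$, and to $c^{-1}\log(1/\lambda)$ if $\gamma=1$. Since $\lambda_N\to0$ (see the proof of Proposition 4), minimization gives
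$$\omega_N^2\sim\Gamma(\gamma)\Gamma(1-\gamma)\Big(\frac{z^2}{c}\Big)^{\gamma}\Big(\frac{2\gamma L_N}{1-\gamma}\Big)^{1-\gamma}\quad(\gamma<1),\qquad \omega_N^2\sim\frac{z^2}{c}\log L_N\quad(\gamma=1).$$
In particular, for uniformly distributed sizes and $f<1/2$, the optimal half-length is asymptotic to
$$z\sigma\sqrt{\frac{\log\log\log N}{2n}}.$$

## Appendix: proofs

### Results used

Under $P_R$ the $D_i$s are negatively associated [7]. For coefficients $c_i$ let $v=\sum_i\pi_i(1-\pi_i)c_i^2$. Separating positive and negative coefficients shows that $\sum_ic_iD_i$ has variance at most $2v$. For $c_i\ge0$ and any ordering of the units, the maximal inequality of [20] gives
$$E_{P_R}\max_l\Big|\sum_{i\le l}(D_i-\pi_i)c_i\Big|^4\le C\big(v^2+v\max_ic_i^2\big).\tag{8}$$

We use Hájek's central limit theorem [13], [4] in the following form. Let $\bar c=d_N^{-1}\sum_i\pi_i(1-\pi_i)c_i$ and $s^2=\sum_i\pi_i(1-\pi_i)(c_i-\bar c)^2$. If $d_N\to\infty$ and $\max_i|c_i-\bar c|/s\to0$, then $s^{-1}\sum_i(D_i-\pi_i)c_i\Rightarrow N(0,1)$ under $P_R$.

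Under A4 the total variation distance between $P$ and $P_R$ tends to $0$, so limits in law and in probability transfer to $P$. In particular, under A4,
$$\langle(D-\pi)c\rangle=o_p(1)\quad\text{whenever }\max_i|c_i|\le\log^4N.\tag{9}$$

Finally, the Chung–Smirnov law of the iterated logarithm gives, almost surely,
$$\sqrt N\,\|F_N-F\|=O(\sqrt{L_N}).\tag{10}$$
We consider only sequences $\mathbf y$ satisfying (10).

### Tilted populations

The lower bounds are proved along $N=N_k=k^{3k}$. With $m=N_{k-1}$,
$$L_N\sim\log k,\qquad (m/N)\log^2N\to0.\tag{11}$$
Fix $\mathbf y$, a vector $a\in\mathbb R^r$, and non-random numbers $0\le h_i\le\log^2N$, with $h_i=0$ for $i\le m$. Let $\mathbb Q_{k,a}$ be the following law for the population. The first $m$ values are fixed at $y_1,\dots,y_m$. The others are independent, and $Y_i$ has density
$$1+N^{-1/2}h_i\,a^T\tau$$
with respect to $F$; this is positive for large $k$. Thus $\mathbb Q_{k,0}$ is the conditional law under $\mathbb P$ given the first $m$ values.

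**Lemma 1.** *Let $\mathcal E_k\subset\mathbb R^{N_k}$ be Borel sets.*

*(a) For almost every $\mathbf y$ such that $\mathbf y_{N_k}\in\mathcal E_k$ only finitely often, $\mathbb Q_{k,0}(\mathcal E_k)\le1/k$ for infinitely many $k$.*

*(b) Along any subsequence on which $\mathbb Q_{k,0}(\mathcal E_k)\le1/k$, we have $\mathbb Q_{k,a}(\mathcal E_k)\to0$, provided that*
$$\limsup\frac{a^T\Sigma a\,\langle h^2\rangle}{2L_N}<1.\tag{12}$$

*Proof.* By Lévy's conditional Borel–Cantelli lemma, $\sum_k\mathbb Q_{k,0}(\mathcal E_k)<\infty$ for almost every such $\mathbf y$. This gives (a).

For (b), let $\ell=\log(d\mathbb Q_{k,a}/d\mathbb Q_{k,0})$ and $v=a^T\Sigma a\langle h^2\rangle$. Since $\max h_i/\sqrt N\to0$, a Taylor expansion shows that under $\mathbb Q_{k,a}$ the variable $\ell$ has mean $(1+o(1))v/2$ and variance at most $(1+o(1))v$. By (11) and (12), the mean is eventually below $(1-2\varepsilon)\log k$ for some $\varepsilon>0$. Chebyshev's inequality gives
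$$\mathbb Q_{k,a}(\mathcal E_k)\le k^{1-\varepsilon}\,\mathbb Q_{k,0}(\mathcal E_k)+\mathbb Q_{k,a}\big(\ell>(1-\varepsilon)\log k\big)\le k^{-\varepsilon}+O(1/\log k).\qquad\square$$

Write $\Pr_a$ for the product of the design and $\mathbb Q_{k,a}$, and put
$$X_N=\sqrt N(T_N-\theta_N),\qquad S_N=\sqrt N(T_N-\phi(F))-\frac1{\sqrt N}\sum_{i>m}D_i\tau(Y_i),$$
$$U_N=\frac1{\sqrt N}\sum_{i>m}(1-D_i)\tau(Y_i),\qquad\Delta_N=\frac1{\sqrt N}\sum_{i>m}D_ih_i\tau(Y_i),$$
$$C_N=\langle(1-D)h\rangle,\qquad J_N=\langle Dh^2\rangle.$$
The variables $S_N,\Delta_N,C_N,J_N$ are functions of the data.

**Lemma 2.** *Assume A1–A3 and let $\phi$ be smooth. For fixed $a$, as $k\to\infty$:*

*(a) under $\Pr_a$, $X_N=S_N-U_N+o_p(1+\langle h\rangle)$;*

*(b) under $\Pr_a$, conditionally on the data and uniformly in them, $U_N-C_N\Sigma a\Rightarrow N(0,(1-f)\Sigma)$;*

*(c) under $\Pr_0$, the log-likelihood ratio of the data for $a$ against $0$ is $a^T\Delta_N-J_Na^T\Sigma a/2+o_p(1)$, and the characteristic function of $\Delta_N$ given the $D_i$s is $\exp(-J_Nu^T\Sigma u/2)+o(1)$.*

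*Proof.* (a) Let $\nu_N=N^{-1/2}\sum_{i>m}\{I(Y_i\le\cdot)-F\}$. By (10) and (11), $\|\sqrt N(F_N-F)-\nu_N\|\to0$.

Take $c>\sup|a^T\tau|$ and define a d.f. $G$ by $dG=(1+a^T\tau/c)\,dF$. Then $G-F\in C_F$, because
$$G(t)-F(t)=c^{-1}\int_0^{F(t)}a^T\tau(F^{-1}(u))\,du.$$
The tilted population can be generated by drawing *i.i.d.* values from $F$, and replacing the $i$th, independently and with probability $ch_i/\sqrt N$, by a draw from $G$. The number of replacements has mean $c\langle h\rangle\sqrt N=o(N)$ and variance at most its mean. Given their positions, the removed and inserted values are *i.i.d.* samples from $F$ and $G$. Therefore, in sup-norm,
$$\nu_N=\nu_N^0+c\langle h\rangle(G-F)+o_p(1),$$
where $\nu_N^0\Rightarrow B\circ F$ is the process before replacement.

Every subsequence thus has a further one along which $\sqrt N(F_N-F)/(1+\langle h\rangle)$ converges weakly to an element of $C_F$. The delta method [21, Theorem 20.8], at rate $\sqrt N/(1+\langle h\rangle)$, gives
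$$\sqrt N(\theta_N-\phi(F))=\phi'_F(\nu_N)+o_p(1+\langle h\rangle),$$
which is (a).

(b) Given the data, $\sqrt N\,U_N$ is a sum of $N-n+O(m)$ independent bounded terms. Their means are $h_i\Sigma a/\sqrt N$ and their covariances are $\Sigma+o(1)$, uniformly. Lindeberg's theorem applies.

(c) Condition on the $D_i$s and expand the logarithms, and the characteristic functions, to second order. The quadratic term of the log-likelihood ratio has conditional mean $-J_Na^T\Sigma a/2$ and variance $O(N^{-1}\log^8N)$. The remainders are $O(N^{-1/2}\log^6N)$. $\square$

### Proof of Propositions 3 and 1

*Step 1: the limit is unchanged by tilting.* Let $\mathcal L_N$ be the design law of $X_N$; it is a function of $\mathbf y_N$. Let $\mathcal E_{k,j}$ be the set of $\mathbf y_{N_k}$ for which the bounded Lipschitz distance between $\mathcal L_{N_k}$ and $\mathcal L_{N_{k-1}}$ exceeds $1/j$. Discard the null sets given by Lemma 1(a) for $j=1,2,\dots$, and fix $\mathbf y$ for which $X_N\Rightarrow X=Z/\sqrt f$.

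For each $j$, $\mathbf y_{N_k}\in\mathcal E_{k,j}$ only finitely often. We can therefore choose $k_1<k_2<\cdots$ with $\mathbb Q_{k_j,0}(\mathcal E_{k_j,j})\le1/k_j$, and we work along this subsequence. Under $\mathbb Q_{k,a}$ the law $\mathcal L_m$ is non-random, and it tends to the law of $X$. Lemma 1(b) gives
$$X_N\Rightarrow X\quad\text{under }\Pr\nolimits_a,\text{ whenever (12) holds.}\tag{13}$$

*Step 2: choice of the tilt.* Take $0<\kappa<A_*-2+f$, which is possible because $A_*\ge1/f$. Choose $K$ with $\liminf A_N(K)-2+f>\kappa$. Put $h_i^0=\min(1/\pi_i,KL_N)-1$ for $i>m$, and $h_i^0=0$ otherwise. Since $\pi_ih_i^0\le1-\pi_i$,
$$\langle(1-\pi)h^0\rangle\ge A_N(K)-2+f-o(1)>\kappa$$
for large $k$. Multiply $h^0$ by a factor in $(0,1]$ to obtain $h$ with $\langle(1-\pi)h\rangle=\kappa$. Then
$$E_PC_N=\kappa,\qquad E_PJ_N\le\kappa,\qquad 0\le C_N\le\langle h\rangle\le\kappa+1,\qquad\langle h^2\rangle\le K(\kappa+1)L_N.$$
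In particular (12) holds for all $a$ in a neighbourhood of $0$.

*Step 3: an identity.* Under $\Pr_0$, $S_N=X_N+U_N+o_p(1)$ is tight. Along a further subsequence,
$$(S_N,\Delta_N,J_N,C_N)\Rightarrow(S,\Delta,J,C).$$
Here $EJ\le\kappa$, $EC=\kappa$ and $0\le C\le\kappa+1$. Given $(J,C)$, the vector $\Delta$ is $N(0,J\Sigma)$. The limiting likelihood ratio $\Lambda_a=\exp(a^T\Delta-Ja^T\Sigma a/2)$ therefore has mean one. Le Cam's third lemma, Lemma 2 and (13) give, for all $u$ and all small $a$,
$$Ee^{\mathrm iu^TX}=e^{-(1-f)u^T\Sigma u/2}\;E\big[e^{\mathrm iu^T(S-C\Sigma a)}\Lambda_a\big].\tag{14}$$

*Step 4: proof of (i).* Fix $v$ with $\sigma_v^2=v^T\Sigma v>0$, and put $u=sv$, $a=tv$. Given $J$, the mean of $|(\Lambda_{tv}-1)/t-v^T\Delta|$ tends to $0$ with $t$ and is at most $2\sigma_v\sqrt J$. We may thus differentiate (14) at $t=0$, obtaining
$$E\big[e^{\mathrm is\,v^TS}\,(v^T\Delta-\mathrm is\sigma_v^2C)\big]=0\quad\text{for all }s.\tag{15}$$
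Now $E|v^T\Delta|\le\sigma_v\sqrt\kappa$ and $E|C-\kappa|=2E(C-\kappa)_+\le2$. Hence, for $s\ne0$,
$$|Ee^{\mathrm is\,v^TX}|\le|Ee^{\mathrm is\,v^TS}|\le\frac1{|s|\sigma_v\sqrt\kappa}+\frac2\kappa .$$
If $A_*=\infty$, we could let $\kappa\to\infty$, contradicting the continuity of a characteristic function at $0$. So $A_*<\infty$.

Suppose that $v^TX$ has finite variance. By (14) with $a=0$, so has $v^TS$, and
$$\mathrm{Var}(v^TX)=\mathrm{Var}(v^TS)+(1-f)\sigma_v^2.$$
Differentiating (15) at $s=0$ gives $\mathrm{Cov}(v^TS,v^T\Delta)=\kappa\sigma_v^2$. As $\mathrm{Var}(v^T\Delta)\le\kappa\sigma_v^2$, the Cauchy–Schwarz inequality yields $\mathrm{Var}(v^TS)\ge\kappa\sigma_v^2$. Letting $\kappa\uparrow A_*-2+f$ proves (i).

*Step 5: proof of (ii).* Under A4, (9) shows that $C=\kappa$ and that $J\le\kappa$ is constant. The right side of (14) is then an entire function of $a\in\mathbb C^r$. It is constant on a real neighbourhood of $0$, hence everywhere. At $a=-\mathrm iu$,
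$$Ee^{\mathrm iu^TX}=e^{-(1-f+2\kappa-J)u^T\Sigma u/2}\,Ee^{\mathrm iu^T(S-\Delta)}.$$
Since $J\le\kappa$, the function $e^{(1-f+\kappa)u^T\Sigma u/2}Ee^{\mathrm iu^TX}$ is a characteristic function. Let $\kappa\uparrow A_*-2+f$. By Lévy's continuity theorem, $e^{(A_*-1)u^T\Sigma u/2}Ee^{\mathrm iu^TX}$ is a characteristic function too. This proves Proposition 3.

For Proposition 1, enumerate the rationals so that $0<F(t_1)<1$, and apply Proposition 3 to $(F_N(t_1),\dots,F_N(t_r))$ for each $r$. The remainder laws are determined by their characteristic functions, so they are consistent. Kolmogorov's extension theorem supplies $Z'$. $\square$

### Weighted estimators

Here $N$ runs over all large integers. For non-random weights $1\le w_i\le\log N$, put
$$\xi_i=I(y_i\le\cdot)-F,\qquad b_i=1-\pi_iw_i,\qquad s_N^2=\langle\pi(1-\pi)w^2\rangle,$$
$$\hat N=\sum_iD_iw_i,\qquad V_N=\frac1{s_N\sqrt N}\sum_i(D_i-\pi_i)w_i\xi_i .$$
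Since $D_iw_i=(D_i-\pi_i)w_i+1-b_i$,
$$\frac{\hat N}N\sqrt N(\hat F_w-F_N)=s_NV_N-\frac1{\sqrt N}\sum_ib_i\xi_i+\Big(1-\frac{\hat N}N\Big)\sqrt N(F_N-F).\tag{16}$$
Under A4, $1-\hat N/N=\langle b\rangle+O_p(s_N/\sqrt N)$. By (10), the last term of (16) is then $O(|\langle b\rangle|\sqrt{L_N})+o_p(1)$ in sup-norm. The next two lemmas treat the other terms.

**Lemma 3.** *Under A1–A4, for almost every $\mathbf y$, $V_N\Rightarrow B\circ F$ in $l^\infty[-\infty,+\infty]$.*

*Proof.* We may work under $P_R$. For $j=1,2$, consider the empirical d.f. of $\mathbf y_N$ with masses proportional to $\pi_i(1-\pi_i)w_i^j$. Each mass is at most $\log^2N/d_N$. Hoeffding's inequality, the Borel–Cantelli lemma and the Glivenko–Cantelli argument show that both d.f.s converge uniformly to $F$, almost surely. Fix such a $\mathbf y$.

Write $\sum_lu_lV_N(t_l)=\sum_i(D_i-\pi_i)c_i$. Then $\max|c_i|\to0$, because $s_N^2\ge d_N/N$. The case $j=2$ shows that $\sum_i\pi_i(1-\pi_i)c_i^2$ tends to the variance of $\sum_lu_lB(F(t_l))$. The case $j=1$ and the Cauchy–Schwarz inequality give $d_N\bar c^{\,2}\to0$. Finite-dimensional convergence follows from Hájek's theorem, or from the variance bound if the limiting variance is zero.

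For tightness, write $V_N=\tilde V_N-F\,\tilde V_N(+\infty)$, where $\tilde V_N$ has $I(y_i\le\cdot)$ in place of $\xi_i$. The variance of $\tilde V_N(+\infty)$ is bounded. Partition the line into finitely many points and open intervals, the intervals having $F$-masses $p_l\le\delta$. Apply (8) to the units in each interval, ordered by $y_i$. The sum of the fourth moments of the oscillations of $\tilde V_N$ on these intervals is at most $C\sum_lp_l^2+o(1)\le C\delta+o(1)$. The criterion of [21, Theorem 18.14] applies. $\square$

**Lemma 4.** *For each $N$, let $b_i\in[0,1]$ be a non-increasing function of $x_i$, and suppose $\langle b^2\rangle\to0$. Let $\mathcal G$ consist either of one bounded centred function, or of the functions $I(\cdot\le t)-F(t)$. Put $\sigma_{\mathcal G}^2=\sup_{\mathcal G}\mathbb Eg(Y_1)^2>0$. Then, almost surely,*
$$\sup_{g\in\mathcal G}\Big|\frac1{\sqrt N}\sum_{i\le N}b_ig(Y_i)\Big|\le(1+o(1))\,\sigma_{\mathcal G}\sqrt{2L_N\langle b^2\rangle}+o(1).$$

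*Proof.* We may assume $|g|\le1$, and take $t$ rational. For $M=2^j$, let $\mathcal B_M\subset\mathbb R^M$ consist of $0$ and the coefficient vectors for $M/2<N\le M$, padded with zeros. Write $|c|$ for the Euclidean norm, and
$$R(c)=\sup_{\mathcal G}\Big|\sum_ic_ig(Y_i)\Big|.$$
The sub-Gaussian norm of $R(c)$ is at most $C|c|$. For one function this is Hoeffding's inequality. For the indicators, first symmetrize and apply Lévy's maximal inequality. Also $|R(b)-R(b')|\le R(b-b')$.

Each vector in $\mathcal B_M$ is the product of a monotone function of $x_i$ and a monotone function of $i$, both with values in $[0,1]$. By [22, Theorem 2.7.5], $\mathcal B_M$ is covered by $\exp(C/\eta)$ balls of radius $\eta\sqrt M$, for every $\eta>0$. Its diameter is $o(\sqrt M)$. Dudley's entropy bound therefore gives
$$e_M:=\mathbb E\max_{\mathcal B_M}R(b)\le C\sqrt M\int_0^{o(1)}\eta^{-1/2}\,d\eta=o(\sqrt M).$$

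Let $R_v$ be the maximum of $R(b)$ over $b\in\mathcal B_M$ with $|b|^2\le v$. It is a supremum of sums of independent centred terms bounded by $1$, each sum having variance at most $\sigma_{\mathcal G}^2v$. The inequality of Klein and Rio [16, Theorem 1.1] gives
$$\mathbb P(R_v\ge e_M+x)\le\exp\Big(-\frac{x^2}{2\sigma_{\mathcal G}^2v+4e_M+3x}\Big).$$
Fix $0<\varepsilon<1$. Let $v$ range over the $O(\log L_M)$ values $(1+\varepsilon)^lM/L_M^2\le2M$, $l\ge0$, and take $x=(1+\varepsilon)\sigma_{\mathcal G}\sqrt{2vL_M}$. Both $e_M$ and $x$ are $o(v)$, uniformly. For large $M$, each probability is thus at most
$$e^{-(1+\varepsilon)L_M}=(j\log2)^{-1-\varepsilon}.$$
These bounds are summable over $l$ and $j$.

For $b\in\mathcal B_M$, the smallest grid value $v\ge|b|^2$ is at most $(1+\varepsilon)|b|^2+M/L_M^2$. Hence, almost surely and uniformly on $\mathcal B_M$,
$$R(b)\le(1+\varepsilon)^{3/2}\sigma_{\mathcal G}\sqrt{2L_M}\,|b|+o(\sqrt M).$$
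Since $L_M\sim L_N$ and $\varepsilon$ is arbitrary, the lemma follows. $\square$

### Proof of Proposition 2

For each integer $K$, eventually $A_N(K)\le A^*+1/K$. A diagonal choice gives $K_N\to\infty$ with $K_NL_N\le\log N$ and $\limsup A_N(K_N)\le A^*$. By monotonicity in $K$, both $A_N(K_N)$ and $A_N(K_N/2)$ tend to $A_*=A^*$.

The coefficients $b_i=(1-\pi_iK_NL_N)_+$ are non-increasing in $x_i$, by A6. They vanish unless $w_i=K_NL_N$. Consequently
$$K_NL_N\langle b\rangle=\langle wb\rangle\le2\{A_N(K_N)-A_N(K_N/2)\}\to0.$$
Thus $\langle b^2\rangle\le\langle b\rangle=o(1/L_N)$, and
$$s_N^2=\langle w(1-b)\rangle-\langle(1-b)^2\rangle\to A_*-1.$$
By Lemma 4, the second term of (16) tends to $0$. So does the third, in probability, and $\hat N/N\to1$. Lemma 3 and $n/N\to f$ complete the proof. $\square$

### Proof of Proposition 4

By A7, $H_N(1/L_N)\le o(L_N)+L_N/K$ for every $K$. Hence $\omega_N^2=o(L_N)$. Since $H_N\ge1-n/N$ on the range in (7), it follows that $\lambda_N\to0$ and that $\omega_N$ is bounded away from $0$.

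Write $\lambda=\lambda_N$, $\omega=\omega_N$ and $H=H_N(\lambda)$. Take $w_i$ as in (ii), so that $1\le w_i\le\log N$, and put $e_i=(1-\pi_i)w_i$. Direct computation gives
$$H=\langle e\rangle,\qquad H_N'(\lambda)=-\langle e^2\rangle,\qquad b_i=\lambda e_i,\qquad s_N^2+\lambda\langle e^2\rangle=H.\tag{17}$$
Since $\lambda<1$ eventually, minimality gives
$$(z^2+2\lambda L_N)\langle e^2\rangle\le2L_NH,\tag{18}$$
with equality unless $\lambda=1/\log N$.

*Proof of (ii).* By (17) and the Cauchy–Schwarz inequality,
$$zs_N+\sqrt{2L_N\langle b^2\rangle}\le\omega.\tag{19}$$
Also $\langle b^2\rangle\le\langle b\rangle=\lambda H\le\omega^2/(2L_N)\to0$, so that $\langle b\rangle\sqrt{L_N}=o(\omega)$. The $b_i$s lie in $[0,1]$ and are non-increasing in $x_i$.

For almost every $\mathbf y$, (16) and Lemmas 3 and 4 give $\sqrt N\|\hat F_w-F_N\|=O_p(\omega)$. By (5),
$$\sqrt N(T_N-\theta_N)=s_N\phi_F'(V_N)-\frac1{\sqrt N}\sum_ib_i\tau(y_i)+o_p(\omega),$$
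where $\phi_F'(V_N)\Rightarrow N(0,\sigma^2)$. By Lemma 4 and (19), the second term is at most $\sigma(\omega-zs_N)+o(\omega)$ in absolute value. The two probabilities in (6) are therefore at most $P(\pm\phi_F'(V_N)>\sigma z)+o(1)$, which tends to $\alpha$.

*Proof of (i).* Rescale so that $\sigma=1$. Choose $\rho<\beta<1$ with $\sqrt Nr_N\le\rho\omega$ eventually, and then $\alpha'$ with $\alpha<\alpha'<\Phi(-\beta z)$.

Along $N=N_k$, put $h_i=\beta\omega e_i/H$ for $i>m$, and $h_i=0$ otherwise. Eventually $h_i\le\log^2N$. By (11), (17) and (18),
$$\langle h\rangle=\beta\omega+o(1),\qquad\langle h^2\rangle\le2\beta^2L_N,\qquad\Big\langle\frac{\pi h^2}{1-\pi}\Big\rangle\le\frac{\beta^2\omega^2s_N^2}{H^2}\le\beta^2z^2+o(1),\tag{20}$$
where terms with $\pi_i=1$ are zero. For the last inequality, note that
$$\frac{\omega^2s_N^2}{H^2}=(z^2+2\lambda L_N)\Big(1-\frac{\lambda\langle e^2\rangle}H\Big).$$
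This equals $z^2$ when (18) is an equality, and is at most $z^2+2L_N/\log N$ otherwise. By (20), condition (12) holds for $a=\pm1$.

Suppose that the intervals are valid on a set of positive probability. Let $\mathcal E_k$ be the set of $\mathbf y_{N_k}$ for which one of the two probabilities in (6) exceeds $\alpha'$. Lemma 1 provides a sequence $\mathbf y$ and a subsequence along which $\mathbb Q_{k,\pm1}(\mathcal E_k)\to0$. Along it,
$$\Pr\nolimits_{+1}(X_N<-\rho\omega)\le\alpha'+o(1),\qquad\Pr\nolimits_{-1}(X_N>\rho\omega)\le\alpha'+o(1).\tag{21}$$

We use (21) to construct a test between $a=+1$ and $a=-1$. Let $\eta=\langle\pi h\rangle$, and add to the data an independent observation $\zeta\sim N(a\eta,1-f)$. By (9), $C_N=\langle h\rangle-\eta+o_p(1)$. By Lemma 2(b), the conditional law of $-U_N$ given the original data is therefore within $o_p(1)$, in Kolmogorov distance, of the law of $\zeta-a\langle h\rangle$.

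Decide $a=+1$ when $S_N+\zeta>0$. Up to $o(1)$, the two error probabilities are
$$\Pr\nolimits_{+1}\big(S_N-U_N\le-\langle h\rangle\big),\qquad\Pr\nolimits_{-1}\big(S_N-U_N>\langle h\rangle\big).$$
By Lemma 2(a), (20), (21) and $\rho<\beta$, each is at most $\alpha'+o(1)$.

On the other hand, put $\delta_N^2=\langle\pi h^2\rangle+\eta^2/(1-f)$. The Cauchy–Schwarz inequality gives $\eta^2\le(1-n/N)\langle\pi^2h^2/(1-\pi)\rangle$. Hence (20) yields $\delta_N^2\le\beta^2z^2+o(1)$. Pass to a subsequence on which $\delta_N\to\delta\le\beta z$.

By Lemma 2(c) and (9), the log-likelihood ratios of the enlarged data for $a=\pm1$ against $0$ are, under $a=0$,
$$\pm\Big(\Delta_N+\frac{\eta\zeta}{1-f}\Big)-\frac{\delta_N^2}2+o_p(1).$$
They converge jointly to $\pm\delta W-\delta^2/2$, with $W$ standard normal. The sum of the error probabilities of any test is at least the mean, under $a=0$, of the smaller likelihood ratio. By Fatou's lemma, its lower limit is at least
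$$Ee^{-\delta|W|-\delta^2/2}=2\Phi(-\delta)\ge2\Phi(-\beta z)>2\alpha'.$$
This contradiction proves (i). $\square$
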